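# COVERAGE IS NOT ENOUGH: IDENTIFYING COMPONENT RANKINGS TAKES QUADRATICALLY MANY OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two decompositions of a network can agree on a family of activation interventions and still rank two components differently on a held-out contrast. The known construction needs that contrast to lie outside the span of the probe features, so at residual width $d$ it stops working after $d$ probes in general position. We show that when each intervention is summarized by a number, such as a logit difference, the ambiguity lasts until about $d^2$ numbers have been collected. Take any pre-norm transformer, any finite task in general position, and any $N<d(d-1)$ continuous outcomes. Then two behaviorally identical decompositions agree on all $N$ outcomes and give opposite rankings on all but at most $N$ contrasts of the task. No transversality, differentiability or margin is assumed. For the case where one decomposition is the original and the other lies within unit norm of it, we extend the earlier theorem to covered contrasts. In a Gaussian model, a redistribution of vanishing norm reverses gaps of order one while exactly preserving $(1-\varepsilon)d^2$ outcomes. The threshold is sharp: for analytic readouts, more than $d^2$ generic outcomes exclude every such witness.

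## 1 INTRODUCTION

Circuit analyses rank components by patching their activations and recording how a scalar metric responds (Vig et al., 2020; Wang et al., 2023; Conmy et al., 2023). Anonymous (2027) proved that this record may leave a held-out ranking undetermined. Their witness moves a linear function of the incoming stream from one component to another. It escapes detection by vanishing on every probe, so it disappears once the probe features span, or *cover*, the reported contrast. They propose coverage as the standard of evidence, while noting that scalar agreement excludes less than full-output agreement and that they have no lower bound for arbitrary intervention families.

We ask: *once the probes cover every direction, how much more evidence does a ranking need?* The answer is another factor of about $d$. A linear redistribution has $d^2$ parameters, and a reported number imposes one equation on them. These equations are nonlinear and must hold exactly, and their solutions must extend far enough to change a ranking. Our results show that they do.

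**Contributions.**

1. **A lower bound for arbitrary intervention families** (Thm. 1). For $N<d(d-1)$, any $N$ continuous outcomes leave all but $N$ rankings of a generic task undetermined. The count of exceptions is optimal.
2. **Covered contrasts can be reversed at unit norm** (Thm. 2). We remove the transversality hypothesis from the theorem of Anonymous (2027), which becomes a special case.
3. **The generic threshold is exact** (Thm. 3). For smooth pre-norm transformers it lies at $d(d-1)$ outcomes under LayerNorm and $d^2$ under RMSNorm.
4. **The reversals are not confined to near-ties** (Thm. 4, Cor. 1). In a Gaussian model, gaps of order one remain reversible up to $(1-\varepsilon)d^2$ outcomes.

## 2 SETUP

We work in the model of Anonymous (2027). At one site the stream is $h(x)=c(x)+a(x)+b(x)\in\mathbb R^d$, where $a$ and $b$ are parallel component writes. A feature $\phi(x)\in\mathbb R^q$ is computed from the incoming stream. The canonical choice, used in all statements above, is that stream itself, with $q=d$.

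For $W\in\mathbb R^{d\times q}$, the network $f_W$ has writes $a+W\phi$ and $b-W\phi$. Their sum does not depend on $W$. Hence all the $f_W$ are *behaviorally identical* to $f=f_0$: they have the same residual streams and outputs on every input.

**Notation.** Let $\Psi_x(h)$ be the reported metric when the site holds $h$ in a run on $x$. A *contrast* $(x',x)$ has feature $u=\phi(x')-\phi(x)$ and interchange states $\tilde s_w=h(x)-w(x)+w(x')$ for $w\in\{a,b\}$. Under $f_W$, the two components are ranked by the sign of the gap

$$\Delta(W)=\Psi_x(\tilde s_a+Wu)-\Psi_x(\tilde s_b-Wu). \tag{1}$$

Zero ablations, mean ablations and interchanges give *standard outcomes*

$$y_i(W)=\Psi_i(s_i+Wu_i),\qquad i=1,\dots,N. \tag{2}$$

Here $s_i$ is the intervened state under $f$, and $u_i$ is a signed feature or feature difference. Let $S$ be the span of the probe features and any reference means, so that $u_i\in S$. Split $u=u_\parallel+u_\perp$ along $S\oplus S^\perp$. Where the derivatives exist, put

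$$g_i=\nabla\Psi_i(s_i),\qquad G=\nabla\Psi_x(\tilde s_a)+\nabla\Psi_x(\tilde s_b),$$

$$\omega(t)=\sum_{w\in\{a,b\}}\ \sup_{\|v\|\le t}\big|\Psi_x(\tilde s_w+v)-\Psi_x(\tilde s_w)-\langle\nabla\Psi_x(\tilde s_w),v\rangle\big|.$$

**The earlier theorem.** Theorem 1 of Anonymous (2027) assumes $u_\perp\ne0$, a locally Lipschitz gradient, and

$$0<|\Delta(0)|<\|G\|\|u_\perp\|-\omega(\|u_\perp\|). \tag{3}$$

It gives a $W$ of unit operator norm that vanishes on $S$ and reverses the sign of $\Delta$.

**Pre-norm readouts.** At a final-token site of a pre-norm transformer, a nonconstant logit difference has the form

$$\Psi_x(h)=\frac{\langle m_x,\ h+B_x(h)\rangle}{\big(\|\mathsf P_V(h+B_x(h))\|^2/d+\varepsilon_0\big)^{1/2}} \tag{4}$$

up to an additive constant, which cancels in (1). Here $\varepsilon_0>0$, and $\mathsf P_V$ projects onto $V=\mathbf 1^\perp$ under LayerNorm and onto $V=\mathbb R^d$ under RMSNorm. We write $r=\dim V$. The vector $m_x\in V\setminus\{0\}$ is the answer direction. The map $B_x$ sums all later writes. Each later component reads a normalized input, so $B_x$ is bounded and depends only on $\mathsf P_Vh$, whatever the depth and weights. In particular, every contrast has a finite value of

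$$K=\max_w|\langle m_x,\tilde s_w\rangle|+\sup_h|\langle m_x,B_x(h)\rangle|.$$

**Definition 1 (Evidence map).** An *evidence map with $N$ outcomes* is any continuous function $\mathcal E:\mathbb R^{d\times q}\to\mathbb R^N$.

We read $\mathcal E(W)$ as the numbers that a fixed protocol records on $f_W$. They may come from standard outcomes, path or edge patches, direct logit attributions, individual coordinates of a write, or averages of these over any finite set of prompts.

## 3 QUADRATICALLY MANY OUTCOMES NEED NOT IDENTIFY COMPONENT RANKINGS

The skip connection lets us control a ranking without a Taylor expansion.

**Lemma 1 (The direct path decides the sign).** *For a readout (4), if $|\langle m_x,Wu\rangle|>K$, then $\Delta(W)\Delta(-W)<0$.*

Indeed, the numerator of (4) has the sign of $\langle m_x,Wu\rangle$ at $\tilde s_a+Wu$, and the opposite sign at $\tilde s_b-Wu$. So $\Delta(W)$ has the sign of $\langle m_x,Wu\rangle$. The same argument applies to $-W$.

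**Theorem 1 (Non-identification from arbitrary evidence).** *Let the readouts have the form (4), and let $\mathcal E$ be any evidence map with $N$ outcomes.*

**(a) Finite tasks.** *Take $n>N$ contrasts such that any $N+1$ of their matrices $m_xu^\top$ are linearly independent. There is a $W$, whose operator norm does not depend on $\mathcal E$, such that $f_W$ and $f_{-W}$*

1. *are behaviorally identical;*
2. *give the same evidence, $\mathcal E(W)=\mathcal E(-W)$; and*
3. *have strictly opposite rankings on at least $n-N$ of the contrasts.*

**(b) Task distributions, at a prescribed norm.** *Let $q\ge r$, $8/r\le\varepsilon<1$ and $N\le(1-\varepsilon)rq$. Draw a contrast at random. Suppose that $m_x$ is uniform on the unit sphere of $V$, and that given $m_x$, each unit projection of $u$ has density at most $1/2$. For every $\eta>0$ there is a $W$ with $\|W\|_{\rm op}=\eta$ that satisfies clauses 1 and 2 and, for all $K_0>0$,*

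$$\Pr\big[\Delta(W)\Delta(-W)<0\big]\ \ge\ 1-\Pr[K>K_0]-\frac{2K_0}{\eta\sqrt\varepsilon}.$$

In (a), any rule that predicts rankings from natural behavior and $\mathcal E$ is therefore wrong on at least $(n-N)/2$ contrasts for one of the two networks. The density condition in (b) holds for any Gaussian with covariance at least $I$.

**Part (a) is optimal in both counts.** The matrices $mu^\top$ with $m\in V$ span a space of dimension $rq$. So the hypothesis holds for almost every choice of the vectors $m_x$ and $u$ whenever $N<rq$. At $N=rq$, the evidence $\mathcal E(W)=\mathsf P_VW$ determines every gap. The $N$ exceptions are also necessary, because $\mathcal E$ may list $N$ of the gaps themselves.

Theorem 1 compares two redistributions of $f$. We next require one network to be $f$ itself and the other to lie within unit norm of it.

**Definition 2 (Covered exposure and evidence curvature).** For standard outcomes, let $T=\operatorname{span}\{g_iu_i^\top\}$. The *covered exposure* of a contrast is

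$$\rho=\operatorname{dist}_F(Gu_\parallel^\top,\ T).$$

Let $\sigma^2$ be the least eigenvalue of the Gram matrix $\big(\langle g_i,g_j\rangle\langle u_i,u_j\rangle\big)_{ij}$. If each $\nabla\Psi_i$ is $L$-Lipschitz on the ball of radius $\|u_i\|$ about $s_i$, the *evidence curvature* is

$$\kappa=\frac{L\beta}{\sigma},\qquad \beta=\sup_{\|v\|=1}\Big(\sum_i\langle v,u_i\rangle^4\Big)^{1/2}.$$

Set $\kappa=\infty$ if $\sigma=0$ or no such $L$ exists, with the convention $\infty\cdot0=0$.

**Theorem 2 (Reversal without transversality).** *Let $\Psi_x$ be differentiable at $\tilde s_a$ and $\tilde s_b$. Suppose that some $\alpha,t\ge0$ with $\alpha^2+2t^2\le1$ and $\kappa t\le1/4$ satisfy $0<|\Delta(0)|<\Gamma(\alpha,t)$, where*

$$\Gamma(\alpha,t)=\alpha\|G\|\|u_\perp\|+\rho t-\kappa t^2\|G\|\|u_\parallel\|-\omega\big(\alpha\|u_\perp\|+2t\|u_\parallel\|\big).$$

*Then there is a $W$ with $\|W\|_{\rm op}\le\|W\|_F\le1$ such that $f$ and $f_W$ are behaviorally identical, agree exactly on every outcome (2), and have gaps of opposite sign. Moreover, $|\Delta(W)|\ge\Gamma(\alpha,t)-|\Delta(0)|$.*

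The choice $(\alpha,t)=(1,0)$ recovers condition (3) and the earlier witness. The choice $\alpha=0$ applies when $u_\perp=0$, including when $S=\mathbb R^q$. The new witness moves the probed states, but keeps each of them on its original level set of the metric. It need not vanish on $S$, so it is consistent with Corollary 1 of Anonymous (2027), which concerns only matrices that do.

**Remark 1 (Uncovered contrasts need no margin).** If $u_\perp\ne0$ and the norm is unrestricted, take $W=(\tilde s_b-\tilde s_a)u_\perp^\top/\|u_\perp\|^2$. This matrix vanishes on $S$ and exchanges the two states in (1). Thus $\Delta(W)=-\Delta(0)$ for every readout.

## 4 THE QUADRATIC THRESHOLD IS SHARP

We now determine how many probes a witness for $f$ itself can survive. The family consists of $P$ contrasts with features $u^1,\dots,u^P$. Both components are interchanged at each contrast, so $N=2P$. The results hold even if all prompts share one metric.

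**The exact threshold for generic states.** Call $v$ a *period* of $\Psi$ if $\Psi(\cdot+v)=\Psi$. We use the following condition.

**(A)** The readouts are real-analytic on $\mathbb R^d$. The periods of each are exactly $V^\perp$, for a common subspace $V$ of dimension $r\ge2$.

**Theorem 3 (Generic threshold).** *Every readout (4) with analytic activations, such as GELU or SiLU, satisfies (A) when $r\ge 2$. Assume (A). Fix a held-out feature $u$, and suppose that any $q$ or fewer of $u,u^1,\dots,u^P$ are linearly independent. For Lebesgue-almost every choice of the $N$ probe states:*

1. *If $N<rq$, the hypothesis of Theorem 2 holds on a nonempty open set of held-out states $(\tilde s_a,\tilde s_b)$.*
2. *If $N>rq$, every $W$ that preserves the outcomes has $\mathsf P_VW=0$, whatever its norm. It therefore changes no gap at any contrast.*

If the contrasts use distinct prompts, the states are a surjective affine function of the writes. The conclusions then hold almost surely after any perturbation of the writes that has a joint density. For LayerNorm with $d=q=768$, the threshold is $589{,}056$ outcomes, whereas $768$ prompts in general position already give full coverage.

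**The size of the reversible gaps.** Theorem 3 does not say how large its open set is. We quantify the available freedom in a random model with $q=d$. There are $P$ probe contrasts and $k$ held-out contrasts, all independent. Contrast $p$ is determined by a random variable $\chi_p$ and an independent standard Gaussian vector $z_p$ of any dimension. Its feature $u^p\sim\mathcal N(0,I_d)$ is a function of $\chi_p$. One may think of $z_p$ as the context read by attention. Let $g_{p,a}$ and $g_{p,b}$ be the gradients at its two interchange states. We assume:

**(G1)** Every readout has an $L$-Lipschitz gradient on $\mathbb R^d$.

**(G2)** Given $\chi_p$, each of $g_{p,a}$ and $g_{p,b}$ is a $\Lambda$-Lipschitz function of $z_p$.

**(G3)** With probability at least $1-d^{-4}$ over $\chi_p$, for every unit vector $(\theta_a,\theta_b)$, the conditional covariance of $\theta_ag_{p,a}+\theta_bg_{p,b}$ has at least $r_0$ eigenvalues of size at least $\gamma^2\Lambda^2$.

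The mean gradients are unrestricted and may depend on the features.

**Theorem 4 (Held-out gaps can be prescribed).** *For $\varepsilon,\gamma\in(0,1)$ there are $c_1>0$ and $d_0$ with the following property. Assume (G1)–(G3), $d\ge d_0$, and $N+2k\le(r_0-\varepsilon d)d$. Let $\boldsymbol\Delta(W)\in\mathbb R^k$ list the held-out gaps. With probability at least $1-1/d$, for every $\delta\in\mathbb R^k$ with*

$$\|\delta\|\le\frac{c_1\Lambda^2d}{L\log^2d},$$

*some $W$ preserves all $N$ outcomes exactly and satisfies*

$$\boldsymbol\Delta(W)=\boldsymbol\Delta(0)+\delta,\qquad \|W\|_F\le\frac{\|\delta\|\log d}{c_1\Lambda d}.$$

**A network that meets the hypotheses.** Let a prompt consist of independent tokens $z\sim\mathcal N(0,I_d)$ and $c\sim\mathcal N(0,I_d/2)$, with $\phi=c$. Let the writes be $a=\bar a(c)+z$ and $b=b(c)$, where $\|\bar a(c)\|+\|b(c)\|\le C_1(\sqrt d+\|c\|)$ for a fixed $C_1$. Uniform attention in parallel with an MLP of bounded operator norms is an example. One residual MLP follows the site:

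$$\Psi(h)=\langle m,\ h+\operatorname{GELU}(h)\rangle,\qquad m\text{ uniform on }\{\pm d^{-1/2}\}^d.$$

The vector $m$ is drawn once. The baseline gaps have mean square of order one.

**Corollary 1 (A sharp transition at $d^2$).** *In this network, draw all prompts independently. Fix $\varepsilon\in(0,1)$ and let $1\le k\le d/\log^6d$.*

1. *If $N\le(1-\varepsilon)d^2$, then with probability tending to one, a single $W$ preserves all outcomes and negates all $k$ held-out gaps. Its norm is $\|W\|_F=O(\sqrt{k/d}\,\log^{3/2}d)=o(1)$.*
2. *If $N>d^2$, then almost surely only $W=0$ preserves the outcomes.*

In the same network, the hypothesis $u_\perp\neq0$ of the earlier theorem fails almost surely as soon as $N\ge d$.

## 5 RELATED WORK

**Non-identification of rankings.** Anonymous (2027) is the closest work. The redistribution model, the first-order steering argument and the use of an antipodal pair $f_{\pm W}$ are theirs. Their Proposition 3 analyzes full-output agreement, and their Remark 4 observes that a scalar metric can miss a displacement. We construct reversing witnesses of that kind and determine how much evidence removes them.

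**Other limits of interventional evidence.** Méloux et al. (2025) and Sutter et al. (2025) study the non-uniqueness of explanations for a given network. Kadu et al. (2026) compare what single-site and joint patches constrain. Liu et al. (2026) bound rankings when the network is fixed and the prompt mixture is uncertain. He et al. (2026) price a claim by its information distance to a falsifying mechanism. Our witnesses make that distance zero for designs of quadratic size.

**Architectural identifiability.** Tran et al. (2026) and Konda (2026) study when a transformer's function determines its parameters. We retain the larger class of Anonymous (2027), which admits linear side paths.

**Topological lower bounds.** Using the Borsuk–Ulam theorem against continuous measurements is classical in approximation theory (DeVore et al., 1989). Lemma 2 also forces a repeated top singular value, as Friedland & Loewy (1976) did for eigenvalues in linear spaces of symmetric matrices. It uses the high-rank subspaces of Roth (1991) and Cubitt et al. (2008).

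**Interpolation and generic measurements.** Lemma 3 is a Newton–Kantorovich argument of a kind common in overparameterized learning (Oymak & Soltanolkotabi, 2019). Our Gram matrix has the product form of a tangent kernel, whose conditioning is studied by Montanari & Zhong (2022) and Bombari et al. (2022). The two parts of Theorem 3 adapt generic-rank arguments (Madden & Thrampoulidis, 2023) and analytic dimension counting (Sontag, 2002).

## 6 LIMITATIONS

**Evidence:** we count recorded real numbers in a non-adaptive protocol. A full logit vector or write log can supply about $d$ useful numbers per probe, and then the threshold is again about $d$ probes.

**Witness class:** $f_W$ uses canceling side paths between parallel writes. We do not claim that it is another weight setting of the original architecture.

**Norm and task:** the norm in Theorem 1 may be large, and the common evidence of $f_{\pm W}$ may differ from that of $f$. Its quadratic range also needs varied answers: if the $m_x$ span $r'$ dimensions, part (a) requires $N<r'q$. Theorems 2–4 compare against $f$ and allow a single metric, at the price of regularity assumptions.

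**Trained models:** we report no experiments, and we verify (G1)–(G3) only for the normalization-free network of §4. Our conclusions concern rankings at individual contrasts, not the sign of a task average.

## 7 CONCLUSION

Coverage excludes redistributions that leave the probed states unchanged. Those that leave only the reported numbers unchanged survive about $d$ times as many probes. For scalar evidence, the relevant span is that of the matrices $g_iu_i^\top$, and a study can cover every feature direction while filling only a small part of the space those matrices occupy.

## A FULL PROOFS

### A.1 Arbitrary evidence

We use the Borsuk–Ulam theorem in this form: an odd continuous map from a sphere centered at the origin of a $D$-dimensional normed space into a space of dimension less than $D$ has a zero.

**Proof of Theorem 1(a).** Let $X_i(W)=\langle m_x,Wu\rangle$ for contrast $i$, and let $K_i$ be its value of $K$. For every set $I$ of $N+1$ contrasts, the functionals $(X_i)_{i\in I}$ are independent. So $\det(X_i(W_l))_{i\in I,\,0\le l\le N}$ is a nonzero polynomial in the matrices $W_0,\dots,W_N$. Choose these matrices so that all the finitely many determinants are nonzero. Their span $H$ has dimension $N+1$.

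No nonzero element of $H$ is annihilated by $N+1$ of the $X_i$. By compactness,

$$\lambda:=\min_{W\in H,\ \|W\|_{\rm op}=1}\ \min_{|I|=N+1}\ \max_{i\in I}|X_i(W)|>0.$$

Fix $\eta>\max_iK_i/\lambda$. This choice does not involve $\mathcal E$. The odd map $W\mapsto\mathcal E(W)-\mathcal E(-W)$ has a zero on the sphere of radius $\eta$ in $H$. At that zero, every set of $N+1$ contrasts contains one with $|X_i(W)|>K_i$. So at most $N$ contrasts fail the hypothesis of Lemma 1. ∎

For part (b), we need an antipodal pair that acts at full strength in many directions. Write $\varsigma_1\ge\varsigma_2\ge\cdots$ for singular values.

**Lemma 2 (An antipodal pair with a repeated top singular value).** *Let $\mathcal E:\mathbb R^{r\times q}\to\mathbb R^N$ be continuous. Let $1\le j\le\min(r,q)$ and $N<(r-j+1)(q-j+1)$. For every $\eta>0$ there is a $W$ with $\mathcal E(W)=\mathcal E(-W)$ and $\varsigma_1(W)=\varsigma_j(W)=\eta$.*

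*Proof.* Define a subspace $H$ one diagonal at a time. Diagonals shorter than $j$ are zero. A diagonal of length $l\ge j$ lists the values at $1,\dots,l$ of a polynomial of degree at most $l-j$. It contributes $l-j+1$ dimensions, one for each run of $j$ consecutive entries. Hence $\dim H=(r-j+1)(q-j+1)$.

In a nonzero element of $H$, the uppermost nonzero diagonal has at least $j$ nonzero entries. They determine a nonsingular triangular $j\times j$ submatrix. So every nonzero element of $H$ has rank at least $j$.

Let $\tau(W)$ be obtained from $W$ by replacing each singular value $\varsigma_l$ with $(\varsigma_l-\varsigma_j)_+$. This map is odd, and $\tau(W)$ has rank less than $j$. It is continuous, because singular-value soft thresholding is jointly continuous in the matrix and the threshold. On the sphere $\|W\|_{\rm op}=\eta$, consider the odd map

$$W\longmapsto\big(\mathcal E(W)-\mathcal E(-W),\ \mathsf P_{H^\perp}\tau(W)\big).$$

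Its target has dimension $N+rq-\dim H<rq$, so it has a zero. There $\tau(W)$ belongs to $H$ and has rank less than $j$. Hence $\tau(W)=0$, which means $\varsigma_1=\varsigma_j$. ∎

**Proof of Theorem 1(b).** Take $j=\lceil\varepsilon r/2\rceil$. Then

$$(r-j+1)(q-j+1)>(1-\varepsilon/2)^2rq\ge N.$$

Apply Lemma 2 to the matrices with range in $V$. Let $F\subseteq V$ be spanned by $j$ top left singular vectors of the resulting $W$. Then $\|W^\top m_x\|\ge\eta\|\mathsf P_Fm_x\|$, and the density bound gives

$$\Pr\big[|\langle m_x,Wu\rangle|\le K_0\ \big|\ m_x\big]\le\frac{K_0}{\eta\|\mathsf P_Fm_x\|}.$$

The variable $\|\mathsf P_Fm_x\|^2$ has law $\mathrm{Beta}(j/2,(r-j)/2)$. Its reciprocal has mean $(r-2)/(j-2)$, which is at most $4/\varepsilon$ because $\varepsilon r\ge8$. By Cauchy–Schwarz, the unconditional probability is at most $2K_0/(\eta\sqrt\varepsilon)$. Outside this event and the event $K>K_0$, Lemma 1 applies. ∎

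### A.2 Exact agreement with the original network

Let $JW=(\langle g_i,Wu_i\rangle)_i$ be the derivative of $y=(y_i)_i$ at zero. Its kernel is $T^\perp$. If $\sigma>0$, it has a right inverse $J^+$ with range $T$ and norm $1/\sigma$.

**Lemma 3 (Exact correction).** *Suppose $\sigma>0$, and put $\kappa=L\beta/\sigma$. Let $\|Y\|_F\le t$ with $\kappa t\le1/4$. Assume each $\nabla\Psi_i$ is $L$-Lipschitz within distance $\frac54t\|u_i\|$ of $s_i$. Then some $Z\in T$ with $\|Z\|_F\le\kappa t^2$ satisfies $y(Y+Z)=y(0)+JY$.*

*Proof.* If $W$ has rows $w_l$, the triangle inequality in $\mathbb R^N$ gives

$$\Big(\sum_i\|Wu_i\|^4\Big)^{1/2}\le\sum_l\Big(\sum_i\langle w_l,u_i\rangle^4\Big)^{1/2}\le\beta\|W\|_F^2.$$

Put $Q(W)=y(W)-y(0)-JW$. For $\|W\|_F\le5t/4$ and any $W'$, Cauchy–Schwarz then gives

$$\|DQ(W)[W']\|^2\le L^2\sum_i\|Wu_i\|^2\|W'u_i\|^2\le L^2\beta^2\|W\|_F^2\|W'\|_F^2.$$

Integrating along a ray yields $\|Q(W)\|\le\frac12L\beta\|W\|_F^2$.

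Consider $Z\mapsto-J^+Q(Y+Z)$ on the closed ball of radius $\kappa t^2\le t/4$ in $T$. Its values have norm at most $\frac\kappa2(5t/4)^2\le\kappa t^2$. Its Lipschitz constant is at most $5\kappa t/4<1$. It therefore has a fixed point, at which $JZ+Q(Y+Z)=0$. ∎

**Proof of Theorem 2.** Let $e=-\operatorname{sign}\Delta(0)$ and set

$$W_\perp=e\alpha\,\frac{Gu_\perp^\top}{\|G\|\|u_\perp\|},\qquad Y=\frac{et}{\rho}\,\mathsf P_{T^\perp}(Gu_\parallel^\top).$$

Either matrix is taken to be zero if its denominator vanishes. If $t=0$, take $Y=Z=0$. Otherwise $5t/4<1$ and $JY=0$, so Lemma 3 gives $Z\in T$ with $\|Z\|_F\le\kappa t^2$ and $y(Y+Z)=y(0)$.

Put $W=W_\perp+Y+Z$. Since $W_\perp u_i=0$ for all $i$, we have $y(W)=y(0)$. The rows of $Y$ and $Z$ lie in $S$, so the three summands are mutually orthogonal. It follows that

$$\|W\|_F^2\le\alpha^2+2t^2\le1,\qquad \|Wu\|\le\alpha\|u_\perp\|+2t\|u_\parallel\|,$$

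$$e\langle G,Wu\rangle\ge\alpha\|G\|\|u_\perp\|+\rho t-\kappa t^2\|G\|\|u_\parallel\|.$$

By (1), $|\Delta(W)-\Delta(0)-\langle G,Wu\rangle|\le\omega(\|Wu\|)$. As $\omega$ is nondecreasing, $e\Delta(W)\ge\Gamma(\alpha,t)-|\Delta(0)|>0$. ∎

### A.3 The generic threshold

**Proof of Theorem 3.** *Condition (A).* Softmax and normalization with $\varepsilon_0>0$ are analytic, so (4) is analytic. Every element of $V^\perp$ is a period. If $\mathsf P_Vv\ne0$, boundedness of $B_x$ gives

$$\lim_{l\to\infty}\Psi_x(h+lv)=\sqrt d\,\frac{\langle m_x,v\rangle}{\|\mathsf P_Vv\|}\qquad\text{for every }h.$$

If such a $v$ were a period, $\Psi_x$ would be constant. This is impossible, since its limits along $m_x$ and $-m_x$ differ.

*Part 1.* Under (A), the gradients of each readout span $V$. They lie in $V$, and any vector orthogonal to all of them is a period.

Deal the list $u^1,-u^1,\dots,u^P,-u^P,u$ cyclically into $r$ classes. Since $N+1\le rq$, each class receives at most $q$ vectors. Since $r\ge2$, no class receives both $u^p$ and $-u^p$. So each class is linearly independent. Fix a basis $e_1,\dots,e_r$ of $V$, and associate to each feature $v$ in class $l$ the matrix $e_lv^\top$. These $N+1$ matrices are independent, so the array of their coordinates has a nonzero minor of order $N+1$.

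This minor is linear in each left factor separately. Because gradients span $V$, we can replace the left factors one at a time by actual gradients of the corresponding readouts while keeping the minor nonzero. It is thus a nonzero analytic function of the states. Consequently, for almost every choice of probe states there is an $s$ such that

$$g_1u_1^\top,\ \dots,\ g_Nu_N^\top,\ \nabla\Psi_x(s)u^\top$$

are independent. In particular $\kappa<\infty$.

At $\tilde s_a=\tilde s_b=s$ we have $G=2\nabla\Psi_x(s)$, and so

$$\|G\|^2\|u_\perp\|^2+\rho^2=\operatorname{dist}_F(Gu^\top,T)^2>0.$$

Take $(\alpha,t)=\lambda(\|G\|\|u_\perp\|,\rho)$. Then $\Gamma(\alpha,t)=\lambda\operatorname{dist}_F(Gu^\top,T)^2-O(\lambda^2)$. Fix $\lambda>0$ so small that this is positive and $(\alpha,t)$ is admissible. By continuity, $|\Delta(0)|<\Gamma(\alpha,t)$ for all held-out states near $(s,s)$. A nonconstant analytic function is not locally constant, so $\Delta(0)\ne0$ on a nonempty open subset of that neighborhood.

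*Part 2.* Replacing $W$ by $\mathsf P_VW$ changes no outcome. So it suffices to exclude nonzero $W$ with range in $V$. Classify these by the set $I=\{p:Wu^p=0\}$. General position gives $j:=|I|<q$. The matrices with a given $I$ form an open subset $O_I$ of a space of dimension $r(q-j)$. The number of outcomes at contrasts outside $I$ is

$$N'=N-2j>r(q-j).$$

For each such outcome put $F_i(W,s_i)=\Psi_i(s_i+Wu_i)-\Psi_i(s_i)$. For every $W\in O_I$, condition (A) makes $F_i(W,\cdot)$ a nonzero analytic function. It therefore vanishes to finite order at each of its zeros. So at a common zero of the $F_i$ there are multi-indices $\nu_i$ with

$$\partial_{s_i}^{\nu_i}F_i=0,\qquad \nabla_{s_i}\partial_{s_i}^{\nu_i}F_i\ne0\qquad\text{for all }i.$$

Fix the $\nu_i$. Each equation involves a different state $s_i$, so their differentials are independent. The conditions thus define a submanifold of $O_I\times\mathbb R^{dN}$ of codimension $N'>\dim O_I$. Its dimension is less than $dN$, so its projection to the space of states has measure zero. There are only countably many choices of $I$ and $(\nu_i)$. ∎

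### A.4 The Gaussian model

We use Gaussian and spherical concentration, the Gaussian Poincaré inequality, and Chevet's inequality. For background on concentration, Chevet's inequality and decoupling, see Vershynin (2018). We also use two further results.

**(F1)** If $F$ is a $1$-Lipschitz map into $\mathbb R^d$, $z$ is standard Gaussian and $\Phi$ is convex, then

$$\mathbb E\,\Phi\big(F(z)-\mathbb EF(z)\big)\le\mathbb E\,\Phi\big(\tfrac\pi2\zeta\big),\qquad\zeta\sim\mathcal N(0,I_d).$$

The Maurey–Pisier inequality (Pisier, 1986, Thm. 2.2) gives this with $DF(z)z'$ in place of $\zeta$, where $z'$ is an independent copy of $z$. Since $DF\,DF^\top\preceq I$, conditional Jensen gives the stated form.

**(F2)** Let $Y=\sum_l\zeta_lY_l$, with fixed $d_1\times d_2$ matrices $Y_l$ and independent standard Gaussians $\zeta_l$. Put $v=\max\{\|\sum Y_lY_l^\top\|,\|\sum Y_l^\top Y_l\|\}$. Then $\Pr[\|Y\|\ge t]\le(d_1+d_2)e^{-t^2/2v}$ (Tropp, 2015, Thm. 4.1.1). Hence the $L^s$ norm of $\|Y\|$ is at most $C\sqrt{sv}$ when $s\ge\max\{2,\log(d_1+d_2)\}$.

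Below, $C$ denotes absolute constants and unmarked matrix norms are operator norms. An event is *overwhelming* if its failure probability is exponentially small in $d$, at a rate depending only on $\varepsilon$ and $\gamma$.

**Proof of Theorem 4.** Put $n=P+k\le d^2/2$. Form $J$, $\sigma$ and $\beta$ from all $2n$ outcomes, including the held-out ones. We show that with probability at least $1-1/d$,

$$\beta\le Cd,\qquad \sigma\ge\frac{c_2\Lambda d}{\log d}, \tag{5}$$

where $c_2=c_2(\varepsilon,\gamma)>0$.

This suffices. Let $\tilde\delta\in\mathbb R^{2n}$ equal $\delta$ on the held-out $a$-outcomes and zero elsewhere. Take $Y=J^+\tilde\delta$ and $t=\|\delta\|/\sigma$. For small $c_1$, (5) gives $\kappa t=L\beta\|\delta\|/\sigma^2\le1/4$. Lemma 3 then supplies $W$ with $y(W)=y(0)+\tilde\delta$ and $\|W\|_F\le5t/4$.

*Step 1: the bound on $\beta$.* Let $U$ have rows $u^p$. Chevet's inequality gives $\mathbb E\|U\|_{2\to4}\le C(\sqrt d+n^{1/4})\le C\sqrt d$. This norm is $1$-Lipschitz in the entries of $U$. So $\beta=\sqrt2\|U\|_{2\to4}^2\le Cd$ overwhelmingly.

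*Step 2: reduction to blocks.* To bound $\sigma$, rescale so that $\Lambda=1$. Overwhelmingly, all $\|u^p\|\ge\sqrt d/2$. Write $\hat u_p=u^p/\|u^p\|$ and $X_{p,w}=g_{p,w}\hat u_p^\top$. The signs attached to the $b$-outcomes do not affect $\sigma$. Put $\bar g_{p,w}=\mathbb E[g_{p,w}\mid\chi_p]$ and $\xi_{p,w}=g_{p,w}-\bar g_{p,w}$.

For a small constant $c_0$ chosen below, split the contrasts into at most $c_0^{-1}\log^2d$ blocks, each of size at most $c_0d^2/\log^2d$. Fix a block $I$. Let $\Pi$ be the orthogonal projector whose kernel is spanned by

$$X_{p,w}\quad(p\notin I),\qquad \bar g_{p,w}\hat u_p^\top\quad(p\in I).$$

For $p\in I$, define the contraction $A_p:v\mapsto\Pi(v\hat u_p^\top)$. Then $\Pi X_{p,w}$ equals $A_p\xi_{p,w}$ inside the block and zero outside it.

We will prove that, for every block, the Gram matrix of $(A_p\xi_{p,w})_{p\in I,w}$ has least eigenvalue at least $\gamma^2\varepsilon d/8$. Given any coefficients $\theta_{p,w}$, apply the projector of the block that carries the most squared coefficient mass. This yields

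$$\Big\|\sum_{p,w}\theta_{p,w}X_{p,w}\Big\|_F^2\ge\frac{c_0\gamma^2\varepsilon d}{8\log^2d}\,\|\theta\|^2.$$

Restoring the norms $\|u^p\|$ then gives (5).

*Step 3: the maps $A_p$.* Define $\Pi_{-p}$ like $\Pi$, but omit the two matrices of contrast $p$. It is independent of $\hat u_p$. With $e_1,\dots,e_d$ the standard basis, the quadratic form

$$v\longmapsto\sum_{l=1}^d\|(\mathrm{Id}-\Pi_{-p})(e_lv^\top)\|_F^2$$

takes values in $[0,d]$ on the unit sphere, so it is $2d$-Lipschitz there. Its spherical mean is at most $2n/d\le r_0-\varepsilon d$. By concentration, its value at $\hat u_p$ is overwhelmingly at most $r_0-3\varepsilon d/4$. Since $\Pi_{-p}-\Pi$ is a projector of rank at most two, for large $d$ we get

$$\operatorname{tr}(I_d-A_p^\top A_p)\le r_0-\varepsilon d/2. \tag{6}$$

The usual bound on the norm of a Gaussian matrix also gives, overwhelmingly,

$$\Big\|\sum_{p\in I}A_pA_p^\top\Big\|\le\Big\|\sum_{p\in I}\hat u_p\hat u_p^\top\Big\|\le C\Big(1+\frac{|I|}{d}\Big)\le\lambda:=\frac{Cc_0d}{\log^2d}\le d. \tag{7}$$

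Condition on all the $\chi_p$ and on the $z_p$ with $p\notin I$. Assume that (6), (7) and the events in (G3) hold. The maps $A_p$ are now fixed. The pairs $(\xi_{p,a},\xi_{p,b})$ with $p\in I$ are independent and centered.

*Step 4: diagonal blocks.* Fix a unit vector $(\theta_a,\theta_b)$ and put $F_\theta=\|A_p(\theta_a\xi_{p,a}+\theta_b\xi_{p,b})\|_F$. By (G3), the relevant covariance dominates $\gamma^2$ times a projector of rank $r_0$. Together with (6), this gives $\mathbb EF_\theta^2\ge\gamma^2\varepsilon d/2$. The function $F_\theta$ is $\sqrt2$-Lipschitz in $z_p$, so overwhelmingly $F_\theta\ge0.6\,\gamma\sqrt{\varepsilon d}$.

The Poincaré inequality and concentration give $\|\xi_{p,w}\|\le2\sqrt d$ overwhelmingly. Then $\theta\mapsto F_\theta$ is $3\sqrt d$-Lipschitz. A net of the circle with mesh $\gamma\sqrt\varepsilon/30$ shows that $F_\theta\ge\frac12\gamma\sqrt{\varepsilon d}$ for all $\theta$ at once. Thus each diagonal $2\times2$ block of the Gram matrix has least eigenvalue at least $\gamma^2\varepsilon d/4$.

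*Step 5: off-diagonal blocks.* The remaining entries form four matrices, one for each $(w,w')$:

$$D_{pp'}=\langle A_p\xi_{p,w},A_{p'}\xi_{p',w'}\rangle\,\mathbf 1_{p\ne p'}.$$

Let $s=\lceil5\log d\rceil$. The matrix $D$ is four times the average of its restrictions to $I_1\times I_2$ over all splits $I=I_1\sqcup I_2$. It therefore suffices to bound the $L^s$ norm of $\|M_1^\top M_2\|$ for a fixed split. Here $M_1$ has columns $A_p\xi_{p,w}$ for $p\in I_1$, and $M_2$ has columns $A_p\xi_{p,w'}$ for $p\in I_2$.

The quantity $\|M_1^\top M_2\|^s$ is convex in each $\xi$ separately. Applying (F1) to one $p$ at a time, we may take these vectors to be independent standard Gaussians, at the cost of a factor $(\pi/2)^2$.

By (7) and $\|A_p\|_F^2\le d$, the Gaussian series $M_1$ has variance parameter at most $d$. So (F2) bounds the $L^s$ norm of $\|M_1\|$ by $C\sqrt{sd}$. Given $M_1$, the Gaussian series $M_1^\top M_2$ has variance parameter

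$$v\le\max\Big\{\lambda\|M_1\|^2,\ \max_{p\in I_2}\|M_1^\top A_p\|_F^2\Big\}.$$

Each $M_1^\top A_p$ is a centered Gaussian matrix with

$$\mathbb E\|M_1^\top A_p\|_F^2=\sum_{p'\in I_1}\|A_{p'}^\top A_p\|_F^2\le\lambda d.$$

Its Frobenius norm thus has $L^s$ norm at most $\sqrt{s\lambda d}$. The maximum over at most $d^2$ indices costs a factor $d^{2/s}\le2$. Hence $\sqrt v$ has $L^s$ norm at most $C\sqrt{s\lambda d}$. A second use of (F2) bounds the $L^s$ norm of $\|D\|$ by $Cs\sqrt{\lambda d}\le C\sqrt{c_0}\,d$.

By Markov's inequality, the whole off-diagonal part has norm at most $C\sqrt{c_0}\,d$, except with probability $d^{-5}$. Choose $c_0$ so that this is at most $\gamma^2\varepsilon d/8$. With Step 4, this proves the claim in Step 2. The failure probabilities, summed over contrasts and blocks, are at most $1/d$ for large $d$. ∎

**Proof of Corollary 1.** Condition on $m$. For a contrast take $\chi=(c,c')$ and context $(z,z')$. Then $u=c'-c\sim\mathcal N(0,I_d)$. The interchange states are $\tilde s_a=\mu_a+z'$ and $\tilde s_b=\mu_b+z$, where $\mu_a$ and $\mu_b$ depend only on $\chi$.

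The gradient has coordinates $m_l(1+\operatorname{GELU}'(h_l))$, and $|\operatorname{GELU}''|\le1$. So (G1) and (G2) hold with $L=\Lambda=d^{-1/2}$.

Overwhelmingly, $\|\mu_a\|^2+\|\mu_b\|^2\le C_2d$ for some $C_2$ depending only on $C_1$. Both means are then bounded by $\sqrt{3C_2/\varepsilon}$ in all but $\varepsilon d/3$ coordinates. Let $\gamma^2$ be the minimum of $\operatorname{Var}\operatorname{GELU}'(\mu+\zeta)$ over that range of $\mu$, with $\zeta\sim\mathcal N(0,1)$. It is positive by continuity and compactness. Given $\chi$, the $2d$ state coordinates are independent, so (G3) holds with $r_0\ge(1-\varepsilon/3)d$. For large $d$, Theorem 4 therefore applies with $\varepsilon/3$ in place of $\varepsilon$.

The derivative of $t+\operatorname{GELU}(t)$ lies in $[1/2,3]$. Averaging over the signs of $m$ shows that each baseline gap has mean square comparable to $\mathbb E\|\tilde s_a-\tilde s_b\|^2/d=\Theta(1)$. By Markov's inequality, $\|\boldsymbol\Delta(0)\|^2\le k\log d$ with probability tending to one. Then $\delta=-2\boldsymbol\Delta(0)$ has norm $o(\sqrt d/\log^2d)$, and Theorem 4 gives part 1.

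For part 2, any period $v$ of $\Psi$ satisfies $\operatorname{GELU}'(t+v_l)=\operatorname{GELU}'(t)$ for all $t$ and $l$. Since $\operatorname{GELU}'$ has different limits at $\pm\infty$, this forces $v=0$. So (A) holds with $r=d$. The features are almost surely in general position, and given all the $\chi_p$, the probe states have a joint density. Part 2 of Theorem 3 applies. ∎
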